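# Independence and Concentration Thresholds for Stable Manifold Embeddings

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yap, Wakin and Rozell showed that a matrix with the Restricted Isometry Property (RIP) stably embeds a $K$-dimensional manifold in $\mathbb R^N$ once its columns receive independent random signs. We study how far these hypotheses can be weakened as $N$ grows, with $K$, the bounds on volume and condition number, the accuracy and the failure probability held fixed. For $K\ge2$, signs that are $k$-wise independent allow a worst-case RIP order bounded in $N$ if and only if $2\lfloor k/2\rfloor>K$. For four-wise independent signs and $K\ge5$, the worst-case order is $N^{(K-4)/(K-2)}$ up to logarithmic factors. For matrices with independent rows of $k$-wise independent signs, where $k$ is even and $4\le k<K$, the worst-case number of rows has order $N^{(K-k)/(K-2)}$. Finally, suppose that an operator is known only to preserve each fixed norm, to a suitable fixed accuracy, with probability $1-\eta$. The largest $\eta$ that guarantees a manifold embedding has order $1$ for curves, $1/\log N$ for surfaces, and $(\log N/N)^{K/2-1}$ for $K\ge3$.**

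***Index Terms*—Manifold Embedding, Restricted Isometry Property, Limited Independence, Concentration of Measure, Lower Bounds**

## I. Introduction

Random linear maps can compress a low-dimensional signal family while nearly preserving its pairwise distances. When the family is a subspace or a finite set, little is required of the map. It is enough that each fixed norm be preserved with a probability determined by the size of the family, and four-wise independent signs can achieve this. The ambient dimension $N$ plays no role in either requirement.

Manifolds appear to behave in the same way, since Gaussian matrices embed them with a number of rows that does not involve $N$ [5]. For structured operators, Yap, Wakin and Rozell [1] proved that an RIP matrix with independent column signs embeds a $K$-dimensional manifold when its RIP order is of size $K\log N$, other parameters being fixed. They closed with three questions. Can the argument be made *operator agnostic*, so that a concentration inequality suffices? Can the factor $\log N$ be removed? Are the random signs necessary?

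In this paper, we show that the first two improvements cannot be had together when $K\ge2$. There are operators that obey the usual Johnson-Lindenstrauss (JL) concentration inequality at every accuracy below one and yet always annihilate a tangent vector of a fixed, mildly perturbed sphere. For $K\ge3$ they have on the order of $K\log N$ rows. We determine, up to constant factors, the failure probability at which this stops being possible.

We also answer a quantitative form of the third question. If the RIP order is to stay bounded in $N$, the degree of independence of the signs must exceed the dimension of the manifold, and the next even integer is enough when $K\ge2$. In particular, four-wise independent signs work at a bounded RIP order for every subspace of fixed dimension, but can require an order of about $N^{1/3}$ for a five-dimensional manifold.

Section II gives background, Section III states the results, and Section IV and the Appendix prove them. Section V lists what remains open.

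## II. Background

### A. RIP, Independence and Concentration

We write $\|\cdot\|$ for Euclidean and operator norms. A matrix $\Phi$ satisfies RIP-$(S,\delta)$ if $|\|\Phi x\|^2-1|\le\delta$ for all unit vectors $x$ with at most $S$ nonzero entries. The distortion of a matrix $\Psi$ on a set $\mathcal M$ is
$$\Delta(\Psi,\mathcal M)=\sup_{x\ne y\in\mathcal M}\left|\frac{\|\Psi(x-y)\|}{\|x-y\|}-1\right|.$$
A *stable embedding with conditioning* $\epsilon$ is one with $\Delta\le\epsilon$. By taking limits, the same bound then holds on the tangent vectors of $\mathcal M$.

**Definition II.1.** *A random vector $\xi\in\{\pm1\}^N$ is* $k$-wise independent *if any $k$ of its entries are independent and unbiased. We write $D_\xi=\operatorname{diag}(\xi)$. A* $k$-wise independent sketch *is an $M\times N$ matrix with independent rows $\xi^{(i)}/\sqrt M$, where each $\xi^{(i)}$ is $k$-wise independent.*

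**Definition II.2.** *A random matrix $\Psi$ is* $(\delta,\eta)$-concentrated *if $\mathbb P\{|\|\Psi x\|^2-1|>\delta\}\le\eta$ for every fixed unit vector $x$.*

Besides standard moment inequalities, we use four published facts. Their constants are absolute.

- **(F1)** For even $k$, there is a group $\mathcal C\subset\{\pm1\}^N$ under entrywise multiplication, with $|\mathcal C|\le2(2N)^{k/2}$, whose uniformly random element is $k$-wise independent [15]. It is a dual BCH code.
- **(F2)** A pairwise independent sketch with identically distributed rows satisfies RIP-$(S,\delta)$ with probability at least $1-N^{-\log^3N}$ if $M\ge C\delta^{-2}S\log^4N$ [16, Thm. 12.31].
- **(F3)** A pairwise independent sketch with $2\le M\le N$ satisfies $\mathbb E\|\frac MN\Psi\Psi^T-I\|\le C\sqrt{m\log M/N}$, where $m=\frac1N\mathbb E\max_j\sum_{i\ne j}\langle\xi^{(i)},\xi^{(j)}\rangle^2$ [17, Thm. 5.62].
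- **(F4)** If $s\le n$, $n\ge2$ and $d\ge Cs\log n$, some $d\times n$ matrix with entries $\pm d^{-1/2}$ satisfies RIP-$(s,\frac12)$ [14].

### B. Manifold Characteristics

Let $\mathfrak M_N$ be the class of smooth compact $K$-dimensional submanifolds of $\mathbb R^N$, without boundary, with condition number $1/\tau\le1$ (that is, reach at least one) and volume at most $V$. Distortion is invariant under dilation, so the bound on $\tau$ is only a normalization. We assume that $V\ge5^K\sigma_K$, where $\sigma_K$ is the volume of the unit sphere $\mathbb S^K$.

Let $P_x$ be the orthogonal projector onto the tangent space $\mathrm{Tan}_x$, let $d_{\mathcal M}$ be geodesic distance, and let $B(x,r)$ be the closed geodesic ball. Every $\mathcal M\in\mathfrak M_N$ has the following properties [18, Props. 6.1 and 6.3], [19, Prop. A.1].

- **(G1)** The second fundamental form has norm at most one. Hence the derivative $\nabla_eP$ along a unit tangent vector $e$ has norm at most one and rank at most $2K$.
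- **(G2)** If $\|x-y\|\le\frac12$, then $d_{\mathcal M}(x,y)\le2\|x-y\|$.
- **(G3)** The exponential map is a diffeomorphism from the unit ball of $\mathrm{Tan}_x$ onto $B(x,1)$, with Jacobian bounded above and below in terms of $K$.

By (G3), balls of radius $s\le1$ have volume comparable to $s^K$, and an $s$-separated set has at most $C_KVs^{-K}$ points.

Throughout, $K$, $V$, $k$ and $\epsilon,\rho\in(0,1)$ are fixed, and $N$ is sufficiently large in terms of them. The positive constants $c,C$ may depend on these five parameters, while $c_K,C_K$ depend on $K$ alone.

### C. Related Work

Baraniuk and Wakin [3] embedded manifolds by applying the JL lemma to a set of $N^{O(K)}$ points. Combining that method with the theorem of Krahmer and Ward [7] gives the result of [1] and its journal version [2]. Chaining removes $N$ for orthoprojectors and for Gaussian and subgaussian matrices [4]–[6], and [2] anticipates that it does the same for the RIP order. Multiscale arguments for signed RIP matrices appear in [8], [9]. These proofs use tail bounds at arbitrarily large deviations or fully independent signs.

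Limited independence is well studied for single vectors and sparse signals [11]–[13], and concentration at one accuracy suffices for subspaces [14]. The manifold lower bounds of [10] hold for all maps and do not grow with $N$. We know of no earlier determination of the independence, or the pointwise failure probability, that manifolds require.

Several of our tools are borrowed. The covering set follows [3], the separation of large and small entries follows [7], and the sign distributions build on [15]. Our upper bounds use the potential estimate behind the Sobolev and Morrey inequalities [21, Ch. 7]. The condition $k>K$ is the one in Kolmogorov's continuity criterion.

## III. Main Results

Let $S_k(N)$ be the least $S$ with the following property: for every $\Phi$ with $N$ columns satisfying RIP-$(S,\frac\epsilon{64})$, every $k$-wise independent $\xi$, and every $\mathcal M\in\mathfrak M_N$,
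$$\mathbb P\{\Delta(\Phi D_\xi,\mathcal M)>\epsilon\}\le\rho.$$
This is the best RIP order possible in Theorem III.1 of [1] when the signs are only $k$-wise independent. For even $k$ we have $S_{k+1}=S_k$, because multiplying $\xi$ by one independent sign makes it $(k+1)$-wise independent without changing the distortion.

**Theorem III.1** (Column signs)**.** *Let $k\ge4$ be even.*

1. *If $k>K$, then $S_k(N)\le C$.*
2. *If $k=K$, then $c\log\log N\le S_k(N)\le C\log^5N$.*
3. *If $k<K$, then*
$$\frac{c\,N^{\frac{K-k}{K-2}}}{\log^4N}\le S_k(N)\le C\,N^{\frac{K-k}{K-k+2\lfloor k/4\rfloor}}.$$

*The lower bounds also hold for $k=2$.*

**Corollary III.1.** *For $K\ge2$ and any integer $k\ge2$, the order $S_k(N)$ is bounded in $N$ if and only if $2\lfloor k/2\rfloor>K$. For $K\ge5$, we have $S_4(N)=N^{(K-4)/(K-2)+o(1)}$.*

For sketches, which include those of Alon, Matias and Szegedy [11], our bounds match at every even $k$ with $4\le k<K$.

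**Theorem III.2** (Independent rows)**.** *Let $k$ be even with $4\le k<K$, and put $\alpha=\frac{K-k}{K-2}$.*

1. *If $CN^\alpha\le M\le N$, then every $k$-wise independent sketch $\Psi$ with $M$ rows satisfies $\mathbb P\{\Delta(\Psi,\mathcal M)>\epsilon\}\le\rho$ for every $\mathcal M\in\mathfrak M_N$.*
2. *If $M\le cN^\alpha$, then some such sketch and some $\mathcal M\in\mathfrak M_N$ satisfy $\mathbb P\{\Delta(\Psi,\mathcal M)>1\}>\rho$.*

We turn to operators about which only a concentration inequality is known. Define
$$\Lambda_K(N)=\begin{cases}1,&K=1,\\ \log N,&K=2,\\ (N/\log N)^{K/2-1},&K\ge3.\end{cases}$$

**Theorem III.3** (Operator agnostic embeddings)**.**

1. *If $\Psi$ is $(\frac\epsilon8,\eta)$-concentrated and $\mathcal M\in\mathfrak M_N$, then $\mathbb P\{\Delta(\Psi,\mathcal M)>\epsilon\}\le C\eta\Lambda_K(N)$.*
2. *Let $K\ge2$ and $1/\log N\le\delta\le1$. There are a manifold $\mathcal M\in\mathfrak M_N$ and a $(\delta,\,C_K\delta^{-K}/\Lambda_K(N))$-concentrated matrix, with $O(\delta^{-2}\log\Lambda_K(N))$ rows, that annihilates a nonzero tangent vector of $\mathcal M$ with probability one.*

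The example persists under the customary concentration hypothesis, which covers all accuracies below one.

**Corollary III.2.** *Let $K\ge2$ and $1\le M\le\frac12\log\Lambda_K(N)$. There are a manifold $\mathcal M\in\mathfrak M_N$ and a random $M\times N$ matrix $\Psi$ such that*
$$\mathbb P\{|\|\Psi x\|^2-1|>\delta\}\le3e^{-\delta^2M/128}\tag{1}$$
*for all unit $x$ and all $0<\delta<1$, yet $\Delta(\Psi,\mathcal M)\ge1$ with probability one.*

For $K\ge3$, an embedding theorem that assumes only (1) must therefore ask for on the order of $K\log N$ measurements. For surfaces it must ask for on the order of $\log\log N$. By Theorem III.3, these growth rates in $N$ also suffice.

All of these results concern growth in $N$. The constants in our upper bounds are at least exponential in $K$, so they do not replace the linear dependence on $K$ that [1] obtains with fully independent signs.

## IV. Proofs of the Main Results

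We first bound the distortion by a maximum over a finite set plus an integral that measures how the operator acts on the curvature of $\mathcal M$. Estimating this integral gives the upper bounds. For the lower bounds, we bend a sphere slightly toward directions that the operator is likely to stretch.

### A. Covering Set

For $y\in\mathcal M$ and an orthonormal basis $e_1,\dots,e_K$ of $\mathrm{Tan}_y$, put
$$\Sigma_y=\sum_i(\nabla_{e_i}P)^2,\qquad f(y)^2=\operatorname{tr}(\Psi\Sigma_y\Psi^T).$$
The matrix $\Sigma_y$ is positive semidefinite and does not depend on the basis. By (G1), $\operatorname{tr}\Sigma_y\le2K^2$, so $f\le\sqrt2K\|\Psi\|$. For $0<r\le\frac1{10}$, define
$$Q=\sup_{x\in\mathcal M}\int_{B(x,6r)}f(y)\,d_{\mathcal M}(x,y)^{1-K}\,dy.$$

**Lemma IV.1.** *For $\mathcal M\in\mathfrak M_N$, there is a set $E$ of at most $Cr^{-4K}$ unit vectors such that every matrix $\Psi$ satisfies*
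$$\Delta(\Psi,\mathcal M)\le4\max_{w\in E}|\|\Psi w\|^2-1|+6r+C_KQ.$$

*Proof:* The derivative of $y\mapsto\Psi P_y$ in any unit direction has norm at most $f(y)$. Integrating along the geodesics from $x$ and using polar coordinates, which is justified by (G3), gives
$$\int_{B(x,6r)}\|\Psi P_x-\Psi P_y\|\,dy\le C_Kr^KQ.$$
If $d_{\mathcal M}(x,a)\le3r$, then $B(a,3r)$ lies in both $B(x,6r)$ and $B(a,6r)$. Averaging the triangle inequality over this ball yields $\|\Psi(P_x-P_a)\|\le C_KQ$.

Let $\gamma$ be a unit speed path of length $\ell$ in $B(a,3r)$, and put $z=\gamma(\ell)-\gamma(0)$. Since $z-P_az=\int(P_\gamma-P_a)\gamma'$,
$$\|z-P_az\|\le3r\ell,\qquad\|\Psi(z-P_az)\|\le C_KQ\ell.\tag{2}$$

Let $A\subset\mathcal M$ be a maximal $r^2$-separated set for $d_{\mathcal M}$. For $a,b\in A$, put $W_{ab}=\mathbb R(a-b)+\mathrm{Tan}_a+\mathrm{Tan}_b$. Let $E$ be the union of $\frac14$-nets of the unit spheres of these subspaces, so that $|E|\le9^{2K+1}|A|^2$. On each such sphere, $|\|\Psi w\|^2-1|$ is at most twice its maximum over the net.

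Take $u=(x-y)/\|x-y\|$ with $x\ne y\in\mathcal M$, and choose $a,b\in A$ within geodesic distance $r^2$ of $x,y$ respectively.

- If $\|x-y\|\le r$, apply (2) to a shortest path from $y$ to $x$. By (G2), it has length at most $2\|x-y\|$ and stays in $B(a,3r)$.
- Otherwise, write $x-y=(a-b)+(x-a)-(y-b)$ and apply (2) to the last two terms, with centers $a$ and $b$. The two paths have total length at most $2r^2\le2\|x-y\|$.

In both cases we obtain $w\in W_{ab}$ with $\|u-w\|\le6r$ and $\|\Psi(u-w)\|\le C_KQ$. Since $\|w\|\le2$, the lemma follows from
$$|\|\Psi u\|-1|\le\|\Psi(u-w)\|+|\|\Psi w\|-\|w\||+6r.\qquad\blacksquare$$

### B. Embedding Guarantees

Concentration on single vectors also controls weighted averages, with no loss in the number of terms.

**Lemma IV.2.** *If $\Psi$ is $(1,\eta)$-concentrated and $\Sigma$ is a fixed positive semidefinite matrix, then $\mathbb P\{\operatorname{tr}(\Psi\Sigma\Psi^T)>4\operatorname{tr}\Sigma\}\le12\eta$.*

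*Proof:* We may assume that $\Sigma=\sum\lambda_iv_iv_i^T$ with orthonormal $v_i$ and $\sum\lambda_i=1$. With signs $\zeta_i$ independent of one another and of $\Psi$, the vector $X=\sum\zeta_i\sqrt{\lambda_i}v_i$ has norm one. Given $\Psi$, the variable $\|\Psi X\|^2$ has mean $m=\operatorname{tr}(\Psi\Sigma\Psi^T)$ and second moment at most $3m^2$. If $m>4$, the Paley-Zygmund inequality shows that it exceeds $2$ with probability at least $\frac1{12}$. Hence $\frac1{12}\mathbb P\{m>4\}\le\mathbb P\{\|\Psi X\|^2>2\}\le\eta$. ∎

For $t\ge2$ and $k\ge2$, define
$$\Gamma_k(t)=\begin{cases}1,&k>K,\\ \log^{K-1}t,&k=K,\\ t^{K-k},&k<K.\end{cases}$$

**Lemma IV.3.** *Let $\Psi$ be $(\frac\epsilon8,\eta)$-concentrated, let $\mathcal M\in\mathfrak M_N$, and let $\mathcal F$ be the event that $\Delta(\Psi,\mathcal M)>\epsilon$ and $\|\Psi\|\le t$.*

1. *We have $\mathbb P(\mathcal F)\le C\eta\,\Gamma_2(t)$.*
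2. *If $\mathbb E(\|\Psi v\|-2)_+^k\le\mu$ for all unit $v$, then $\mathbb P(\mathcal F)\le C\eta+C\mu\,\Gamma_k(t)$.*

*Proof:* Outside an event of probability $|E|\eta$, the first term in Lemma IV.1 is at most $\epsilon/2$. We show that, outside a further event of the stated probability, $\|\Psi\|\le t$ implies $Q\le C_Kr$. Choosing $r=c_K\epsilon$ then completes the proof.

Put $h=r/t$. The ball $B(x,h)$ contributes at most $C_Kth=C_Kr$ to the integral defining $Q$. With $k'=k/(k-1)$, polar coordinates give, uniformly in $x$,
$$\Big(\int_{h\le d_{\mathcal M}(x,y)\le6r}d_{\mathcal M}(x,y)^{(1-K)k'}dy\Big)^{k-1}\le C\Big(\int_h^1s^{-\frac{K-1}{k-1}}ds\Big)^{k-1}\le C\,\Gamma_k(t).\tag{3}$$

*Part 2.* Diagonalize $\Sigma_y=\sum\lambda_iv_iv_i^T$. The triangle inequality gives
$$f(y)\le3K+\Big(\sum\lambda_i(\|\Psi v_i\|-2)_+^2\Big)^{1/2},$$
so $\mathbb E(f(y)-3K)_+^k\le C\mu$ by Jensen's inequality. By Hölder's inequality and (3),
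$$Q\le C_Kr+C\,\Gamma_k(t)^{1/k}\,\|(f-3K)_+\|_{L^k(\mathcal M)}.$$
By Markov's inequality, the last term exceeds $r$ with probability at most $C\mu\Gamma_k(t)$.

*Part 1.* Let $J=C\Gamma_2(t)$ be the bound in (3) for $k=2$, and define $s\le r$ by $s^K=r^{K+2}/(1+J)$. A maximal $s$-separated subset of $\mathcal M$ has at most $C\Gamma_2(t)$ points. For each of its points $b$, apply Lemma IV.2 to $\int_{B(b,s)}\Sigma_y\,dy$. Except with probability $C\eta\Gamma_2(t)$, we obtain $\int_{B(b,s)}f^2\le C_Ks^K$ for every $b$.

By volume comparison, a ball of radius $R\in[s,6r]$ is covered by $C_K(R/s)^K$ of the balls $B(b,s)$. Therefore
$$\int_{B(x,R)}f^2\le C_KR^K\qquad(x\in\mathcal M,\ s\le R\le6r).$$
By Cauchy-Schwarz, the region $h\le d_{\mathcal M}(x,y)\le s$ contributes at most $C_K(s^KJ)^{1/2}\le C_Kr$. Each shell $R/2<d_{\mathcal M}(x,y)\le R$ with $R=6r\cdot2^{-j}\ge s$ contributes at most $C_KR$, and these terms sum to at most $C_Kr$. ∎

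*Proof of the upper bounds in Theorem III.1:* Let $\Phi$ satisfy RIP-$(S,\delta)$, with $\delta=\epsilon/64$ and $2\le S\le N$. Put $H=\Phi^T\Phi-I$. Fix a unit vector $v$, and let $T$ index its $S-1$ entries of largest magnitude. Write
$$Z=\|\Phi D_\xi v\|^2=1+X+Y,\qquad Y=\sum_{i\ne j,\ \{i,j\}\not\subset T}H_{ij}v_iv_j\xi_i\xi_j.$$
The term $X$ consists of the block on $T$ and the remaining diagonal terms, so $|X|\le\delta$.

For $j\notin T$ we have $v_j^2\le1/(S-1)$. By the RIP, any $S-1$ off-diagonal entries in a row of $H$ have squares summing to at most $\delta^2$. Hence $\sum_{j\notin T,\,j\ne i}H_{ij}^2v_j^2\le\delta^2/(S-1)$ for every $i$, and four-wise independence gives
$$\mathbb EY^2\le\frac{4\delta^2}{S-1}.$$
By Chebyshev's inequality, $\Phi D_\xi$ is $(\frac\epsilon8,C/S)$-concentrated.

Put $q=\lfloor k/4\rfloor$. If $Z>4$, then $Y\ge Z/2$, so in all cases
$$(\sqrt Z-2)_+^k\le Z^{k/2-2q}(2Y)^{2q}.$$
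The right side is a polynomial of degree at most $k$ in $\xi$. Its expectation may therefore be computed with fully independent signs. Since $k/2-2q\in\{0,1\}$ and $\mathbb EZ^2\le C$, Cauchy-Schwarz and Bonami's inequality bound this expectation by $C(\mathbb EY^2)^q\le CS^{-q}$.

Splitting the columns into blocks of size at most $S$ gives $\|\Phi\|\le t:=2\sqrt{N/S}$. By Lemma IV.3, the failure probability is at most
$$C/S+CS^{-q}\,\Gamma_k\big(2\sqrt{N/S}\big).$$
This is at most $\rho$ for the stated values of $S$. In the case $k=K$, we use that $(K-1)/\lfloor K/4\rfloor\le5$ for even $K\ge4$. ∎

*Proof of Theorem III.2, part 1:* Fix a unit vector $v$, and put $Y_i=\langle\xi^{(i)},v\rangle^2$ and $p=k/2\ge2$. Then $\mathbb EY_i=1$ and $\operatorname{Var}Y_i\le2$, and Khintchine's inequality gives $\mathbb EY_i^p\le C$. In particular, $\Psi$ is $(\frac\epsilon8,C/M)$-concentrated.

Write $\|\Psi v\|^2=\frac1M\sum Y_i=Z_1+Z_2$, where $Z_1$ collects the terms with $Y_i\le\sqrt M$. Since $\mathbb EZ_1\le1$,
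$$(\|\Psi v\|-2)_+\le|Z_1-\mathbb EZ_1|+\sqrt{Z_2}.$$
The truncated variables have $k$th moments at most $3M^{(k-2)/2}$, and $\mathbb EZ_2\le CM^{-(p-1)/2}$. Rosenthal's inequalities for centered and for nonnegative sums now give
$$\mathbb E|Z_1-\mathbb EZ_1|^k\le CM^{-p},\qquad\mathbb EZ_2^p\le CM^{1-p}+C(\mathbb EZ_2)^p\le CM^{1-p}.$$
Thus Lemma IV.3 applies with $\mu=CM^{1-k/2}$.

Next, condition on $\xi^{(j)}$. The sum $\frac1N\sum_{i\ne j}\langle\xi^{(i)},\xi^{(j)}\rangle^2$ has mean $M-1$ and variance at most $2M$. So $m\le M+\sqrt{2M^2}\le3M$ in (F3). With probability at least $1-\rho/2$, it follows that
$$\|\Psi\|^2\le t^2:=C\kappa N/M,\qquad\kappa=1+\sqrt{M\log N/N}.$$
The total failure probability is at most
$$\rho/2+C/M+C\kappa^{(K-k)/2}(N^\alpha/M)^{(K-2)/2}.$$
If $M\le N/\log N$, then $\kappa\le2$, and this is at most $\rho$ once $M\ge CN^\alpha$. If $N/\log N<M\le N$, the last two terms tend to zero because $\alpha<1$. ∎

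*Proof of Theorem III.3, part 1:* For $K\le2$, take $t=2\sqrt N$. Lemma IV.2 with $\Sigma=I$ gives $\mathbb P\{\|\Psi\|>t\}\le12\eta$, and Lemma IV.3 finishes the proof.

For $K\ge3$, take $t^2=12N/\log N$. Let $X=g/\|g\|$, where $g$ is a standard Gaussian vector independent of $\Psi$. The event that $g_1^2\ge\frac12\log N$ and $\sum_{i\ge2}g_i^2\le2N$ has probability at least $cN^{-1/4}/\sqrt{\log N}$, and it implies $X_1^2\ge\log N/(6N)$.

If $v$ is a top right singular vector of $\Psi$, then $\|\Psi X\|\ge\|\Psi\|\,|\langle v,X\rangle|$. Rotation invariance therefore gives
$$\eta\ge\mathbb P\{\|\Psi X\|^2>2\}\ge\frac{c\,\mathbb P\{\|\Psi\|>t\}}{N^{1/4}\sqrt{\log N}}.$$
So $\mathbb P\{\|\Psi\|>t\}\le C\eta\Lambda_K(N)$. Since $\Gamma_2(t)\le C\Lambda_K(N)$, Lemma IV.3 again finishes the proof. ∎

### C. Perturbed Spheres

Put $N'=N-K-1$. Let $g:\mathbb R^{K+1}\to\mathbb R^{N'}$ be a smooth map whose first and second derivatives $g',g''$ have operator norm at most one. We call its graph over $\mathbb S^K$ a *perturbed sphere*.

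**Lemma IV.4.** *A perturbed sphere, dilated by $3$, belongs to $\mathfrak M_N$.*

*Proof:* For $x,y\in\mathbb S^K$, the vector $b=y-x+\frac12\|y-x\|^2x$ is orthogonal to $x$. Hence $(b,g'(x)b)$ is tangent to the graph at $(x,g(x))$. By Taylor's theorem, it is within $\frac32\|y-x\|^2$ of the chord $(y-x,g(y)-g(x))$.

Federer's criterion [20, Thm. 4.18] states that the reach is at least $\tau$ if every chord $z$ is within $\|z\|^2/(2\tau)$ of the tangent space at its initial point. The graph therefore has reach at least $\frac13$. Its volume is at most $2^{K/2}\sigma_K$, and $3\sqrt2<5$. ∎

Dilation changes neither distortions nor tangent spaces, so we omit it below.

**Lemma IV.5.** *Let $v_1,\dots,v_n\in\mathbb R^{N'}$ be unit vectors, where $h>0$ and $1\le n\le(c_K/h)^K$. Some perturbed sphere has tangent vectors $u_i=(b_i,hv_i)$, $i=1,\dots,n$, with $\|b_i\|=1$ and $\|u_i\|\le2$.*

*Proof:* Fix a smooth function $\chi$ supported in the open unit ball of $\mathbb R^{K+1}$, with $\chi(0)=1$. Put $s=C_Kh$. If $c_K$ is small enough, then $h\le s\le1$ and there are $n$ points $x_i\in\mathbb S^K$ at mutual distance at least $2s$. Choose unit vectors $b_i\perp x_i$, and define
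$$g(x)=h\sum_i\langle x-x_i,b_i\rangle\,\chi\Big(\frac{x-x_i}s\Big)v_i.$$
The summands have disjoint supports, so $\|g'\|=O(h)$ and $\|g''\|=O(h/s)$. Both are at most one when $C_K$ is large enough. Finally, $g'(x_i)b_i=hv_i$. ∎

In the critical cases we need perturbations at many scales whose effects add up at a single random point. The next lemma, proved in the Appendix, provides them.

**Lemma IV.6.** *Let $K\ge2$ be even. There are a fixed perturbed sphere, a $K$-wise independent $\xi\in\{\pm1\}^N$, and a random tangent vector $u$ with $\|u\|\le2$, defined jointly with $\xi$, such that*
$$\mathbb P\{\langle\xi,u\rangle\ge c_K\sqrt L\}\to1\qquad(N\to\infty).$$
*Here $L\ge c_K\log N$ if $K=2$, and $L\ge c_K\log\log N$ if $K\ge4$.*

### D. Lower Bounds

*Proof of Theorem III.2, part 2:* The argument works for every even $k$ with $2\le k<K$. Draw the rows of $\sqrt M\,\Psi$ independently and uniformly from the group $\mathcal C$ in (F1). Fix $\lambda\ge1$ with $2e^{-\lambda}<1-\rho$, and choose a subset $\mathcal Z\subset\mathcal C$ of size
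$$n=\min\{|\mathcal C|,\lceil\lambda|\mathcal C|/M\rceil\}\le CN^{k/2}/M.$$
With probability at least $1-e^{-\lambda}$, some row of $\sqrt M\,\Psi$ lies in $\mathcal Z$.

For each $z\in\mathcal Z$, let $v_z$ consist of the last $N'$ entries of $z$, divided by $\sqrt{N'}$. Put $h=C_K\sqrt{M/N}$, with $C_K$ large. The condition $n\le(c_K/h)^K$ holds when $M^{(K-2)/2}\le cN^{(K-k)/2}$, and hence when $M\le cN^\alpha$.

Let $\mathcal M$ and $u_z$ be given by Lemma IV.5. If $z\in\mathcal Z$ occurs as a row, then
$$\|\Psi u_z\|\ge\frac{h\sqrt{N'}-\sqrt{K+1}}{\sqrt M}>4\ge2\|u_z\|.$$
Consequently,
$$\mathbb P\{\Delta(\Psi,\mathcal M)\le1\}\le e^{-\lambda}.\qquad\blacksquare\tag{4}$$

*Proof of the lower bounds in Theorem III.1:* First let $k<K$. Take $\Psi$ and $\mathcal M$ as above, with $M=\lfloor cN^\alpha\rfloor$, and let $\xi$ be an independent uniform element of $\mathcal C$. Because $\mathcal C$ is a group, $\Psi D_\xi$ has the same distribution as $\Psi$. By (4) and Markov's inequality, with probability at least $\frac12$ over $\Psi$,
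$$\mathbb P_\xi\{\Delta(\Psi D_\xi,\mathcal M)\le1\}\le2e^{-\lambda}<1-\rho.$$
By (F2), $\Psi$ satisfies RIP-$(S,\frac\epsilon{64})$ with probability greater than $\frac12$ for $S=\lfloor cM/\log^4N\rfloor$. Any realization with both properties shows that $S_k(N)>S$.

Now let $k=K$, and put $\delta=\epsilon/64$. Take any matrix satisfying RIP-$(S,\delta/2)$ and append the row $\sqrt{\delta/(2S)}\,(1,\dots,1)$. The resulting matrix $\Phi$ satisfies RIP-$(S,\delta)$. With $\xi$ and $u$ from Lemma IV.6, and with $S\le cL$, we have
$$\|\Phi D_\xi u\|\ge\sqrt{\delta/(2S)}\,\langle\xi,u\rangle>4\ge2\|u\|$$
with probability tending to one. Hence $S_k(N)\ge cL$. ∎

*Proof of Theorem III.3, part 2:* We first construct a perturbed sphere, a random tangent vector $u$, and a random vector $w$ such that
$$\|u\|\le2,\qquad\langle w,u\rangle=1,\qquad\sup_{\|x\|=1}\mathbb P\Big\{|\langle w,x\rangle|>\frac\delta8\Big\}\le\frac{C_K\delta^{-K}}{\Lambda_K(N)}.\tag{5}$$

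For $K=2$, condition on the event in Lemma IV.6, which has probability at least $\frac12$, and set $w=\xi/\langle\xi,u\rangle$. Before conditioning, pairwise independence gives $\mathbb E\langle\xi,x\rangle^2=1$. After conditioning we therefore have $\mathbb E\langle w,x\rangle^2\le C_K/\log N$, which implies (5).

For $K\ge3$, put
$$h^2=\frac{C_1\log N}{\delta^2N},\qquad n=\lfloor(c_K/h)^K\rfloor,\qquad s=\Big\lceil\frac{128}{\delta^2h^2}\Big\rceil=\Big\lceil\frac{128N}{C_1\log N}\Big\rceil.$$
For large $N$ we have $s\le n\le N^K$. If $C_1$ is large enough in terms of $K$, then (F4) provides unit vectors $v_1,\dots,v_n\in\mathbb R^{N'}$ that form the columns of an RIP-$(s,\frac12)$ matrix.

For any unit $x\in\mathbb R^N$, fewer than $s$ indices satisfy $|\langle(0,v_i),x\rangle|>\delta h/8$. Otherwise, $s$ of the squared inner products would sum to more than $2$, whereas the RIP bounds this sum by $\frac32$. Apply Lemma IV.5, choose $i$ uniformly at random, and set $u=u_i$ and $w=(0,v_i/h)$. The probability in (5) is at most $s/n\le C_K\delta^{-K}(\log N/N)^{K/2-1}$, as required.

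Given (5), let $G$ be an independent $M\times N$ matrix with i.i.d. $\mathcal N(0,1/M)$ entries, and define
$$\Psi=G(I-uw^T).$$
Then $\Psi u=0$. If $x$ is a unit vector with $|\langle w,x\rangle|\le\delta/8$, the norm of $(I-uw^T)x$ is within $\delta/4$ of one. The matrix $G$ preserves the squared norm of this vector to relative error $\delta/4$, except with probability $2e^{-\delta^2M/128}$. Since $(1\pm\delta/4)^3\in[1-\delta,1+\delta]$,
$$\mathbb P\{|\|\Psi x\|^2-1|>\delta\}\le\mathbb P\{|\langle w,x\rangle|>\delta/8\}+2e^{-\delta^2M/128}.\tag{6}$$
Taking $M=\lceil128\delta^{-2}\log\Lambda_K(N)\rceil$ completes the proof. ∎

*Proof of Corollary III.2:* Construct $u$ and $w$ as in (5) at the accuracy $\delta_0=M^{-1/2}$, which is at least $1/\log N$ for large $N$. Give $G$ exactly $M$ rows. Inequality (6) holds for every $\delta\in(0,1)$. For $\delta\ge\delta_0$, its first term on the right is at most
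$$C_KM^{K/2}/\Lambda_K(N)\le\Lambda_K(N)^{-1/2}\le e^{-M},$$
which proves (1). For $\delta<\delta_0$, the right side of (1) exceeds one. ∎

## V. Conclusions and Future Work

Manifolds of bounded volume and condition number place stronger demands on a random operator than subspaces do. For $K\ge2$, the concentration inequality (1) cannot give a guarantee free of the ambient dimension, and signed RIP matrices give one exactly when $2\lfloor k/2\rfloor>K$. Perturbed spheres already exhibit both obstructions.

Two gaps remain in Theorem III.1. For even $k$ with $6\le k<K$, the upper and lower exponents differ. At $k=K\ge4$, we have located the RIP order only between $\log\log N$ and a power of $\log N$. It would also be useful to know the best dependence on $K$ and $\epsilon$ just above the independence threshold.

## Appendix: Proof of Lemma IV.6

Write $K=2p$. Define $n_1=1$ and $n_j=pn_{j-1}+1$, and let $L$ be the largest integer with $\sum_{j\le L}4^{n_j}\le N'$. The sequence $n_j$ grows linearly if $p=1$ and geometrically otherwise, which gives the stated bounds on $L$.

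*The signs.* Let $\theta$ be uniform on $[0,1]^K$, and let $z_{K(i-1)+a}$ be the $i$th binary digit of $\theta_a$. The bits $z_1,z_2,\dots$ are independent and unbiased. The first $Kn_j$ of them identify the dyadic cube of side $2^{-n_j}$ that contains $\theta$.

Let $F_j$ be the field with $4^{n_j}$ elements. Fix an $\mathbb F_2$-linear bijection $\iota_j:F_j^p\to\mathbb F_2^{Kn_j}$ that maps $\{0\}^{p-1}\times F_j$ onto the vectors supported on the first $2n_j$ coordinates. For $\omega\in F_j$, define
$$\zeta_{j,\omega}=(-1)^{\langle(z_1,\dots,z_{Kn_j}),\ \iota_j(\omega,\omega^3,\dots,\omega^{2p-1})\rangle},\qquad\xi_{j,\omega}=(-1)^{z_{Kn_j+1}}\zeta_{j,\omega}.$$
Place the blocks $\xi_j=(\xi_{j,\omega})_\omega$, $j\le L$, among the last $N'$ coordinates of $\xi$. Fill all other coordinates with fresh independent signs.

To prove $K$-wise independence, it suffices to show that every nonempty product of at most $K$ of the $\xi_{j,\omega}$, with distinct indices, has mean zero. Such a product is a character of the bits, so it has mean zero unless it is constant. Suppose that it is constant. Let $j$ be the highest level that occurs, and let $\Omega\subset F_j$ be the nonempty set of indices at that level.

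Lower levels involve only the first $Kn_{j-1}+1\le2n_j$ bits. The bit $z_{Kn_j+1}$ thus forces $|\Omega|$ to be even, and the choice of $\iota_j$ forces $\sum_{\omega\in\Omega}\omega^i=0$ for all odd $i\le2p-3$. Squaring is additive in $F_j$, so these power sums vanish for all $0\le i\le2p-2$, with $0^0=1$.

If a lower level occurs, then $|\Omega|\le2p-1$. If none occurs, then $|\Omega|\le2p$ and the power sum with $i=2p-1$ vanishes as well. In either case the sums vanish for all $0\le i<|\Omega|$, contradicting the invertibility of the Vandermonde matrix of $\Omega$.

*The manifold.* Fix a smooth $\phi\ge0$ supported in $(0,1)$ that is nondecreasing on $(0,\frac12)$, nonincreasing on $(\frac12,1)$, and satisfies $\phi,\phi'>0$ on $[\frac14,\frac38]$. Put $\beta(y)=\prod_{a\le K}\phi(y_a)$.

As a function of $\theta$, the vector $\zeta_j=(\zeta_{j,\omega})_\omega$ is constant on dyadic cubes of side $2^{-n_j}$ and has norm $2^{n_j}$. Hence
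$$g_j(y)=8^{-n_j}\,\beta(2^{n_j}y\bmod1)\,\zeta_j(y),\qquad y\in[0,1]^K,$$
extended by zero, is smooth, with first and second derivatives bounded by $C_K$. For $x\in\mathbb R^{K+1}$, put $\bar x=(x_1,\dots,x_K)$ and
$$g(x)=c_KL^{-1/2}\big(g_j(2\sqrt K\,\bar x)\big)_{j\le L}.$$
We place $g_j$ in the coordinates occupied by $\xi_j$, and zeros in the unused coordinates. The blocks are orthogonal, so $\|g'\|,\|g''\|\le1$ when $c_K$ is small. Thus $g$ defines a perturbed sphere.

*The tangent vector.* Let $x\in\mathbb S^K$ be the point with $\bar x=\theta/(2\sqrt K)$ and $x_{K+1}\ge\sqrt3/2$. The vector
$$u=\Big(e_1-\frac{x_1}{x_{K+1}}e_{K+1},\ \partial_1g(x)\Big)$$
is tangent to the graph and has norm at most $2$. Its first $K+1$ coordinates contribute at most $2$ in magnitude to $\langle\xi,u\rangle$.

The bit $z_{Kn_j+1}$ is zero exactly when $2^{n_j}\theta_1\bmod1<\frac12$. By the monotonicity of $\phi$,
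$$\langle\xi_j,\partial_1g_j(\theta)\rangle=(-1)^{z_{Kn_j+1}}\,\partial_1\beta(2^{n_j}\theta\bmod1)=|\partial_1\beta(2^{n_j}\theta\bmod1)|.$$
Every level therefore contributes a nonnegative amount. The displayed quantity is at least $c_K$ whenever digits $n_j+1$, $n_j+2$, $n_j+3$ of every coordinate of $\theta$ equal $0,1,0$.

For $j$ divisible by $3$, these events are independent, and each has probability $8^{-K}$. With probability tending to one, at least $8^{-K}L/4$ of them occur. In that case $\langle\xi,u\rangle\ge c_K\sqrt L-2$, which proves the lemma after decreasing $c_K$. ∎
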